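# Filter-based Exploration to Find the Best Reachable Optimum under Concave Constraints with Feasible Experiments Only

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concave constraints can make a model inadequate for modifier adaptation, and their linearization can slow it down. This article studies how many experiments such constraints really cost. We consider plants whose constraints are all concave, with exactly measured values and gradients, and with fixed numbers of constraints and of inputs, $n\ge2$. The goal is the globally best cost, within $\varepsilon$, among the inputs that can be reached from the initial point with a constraint back-off $\varepsilon$. The proposed scheme uses no model and no Lipschitz constant, and all its experiments are feasible. For a linear or concave cost, it needs $O(\ln^2(1/\varepsilon))$ experiments. This order is optimal among deterministic schemes, already with two inputs and two uncertain constraints, and even if a small multiple of $\ln(1/\varepsilon)$ violations is tolerated. For a convex cost, it needs $O(\varepsilon^{-(n-1)/2}\ln^3(1/\varepsilon))$ experiments, and no deterministic scheme improves the exponent. Computation between experiments is not counted.

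**Keywords:** Real-time optimization, input filtering, plant feasibility, concave constraints, global optimization.

## 1. INTRODUCTION

Real-time optimization (RTO) improves the operation of a process through experiments on the process itself. Ideally, these experiments lead to the plant optimum, are few, and never violate the constraints. Modifier adaptation (MA) addresses the first objective. It reaches a Karush-Kuhn-Tucker (KKT) point of the plant upon convergence, and it can settle at the plant optimum if the model is adequate there (Marchetti et al., 2009).

Concave constraints can destroy adequacy. Convex model approximations (MAc) restore it by linearizing them (François and Bonvin, 2013). Papasavvas and Francois (2019, 2020) keep them instead, and impose the model constraints at both the model-based target and the filtered inputs (KMAy). The 2019 article observes that linearized concave constraints exclude large feasible regions and delay convergence. It leaves open both feasibility at every iteration and the treatment of systems with several nonconvex constraints. This raises a basic question: how many experiments are needed to optimize such a plant without violating its constraints?

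Existing feasibility guarantees mostly rest on quantitative prior knowledge, such as Lipschitz constants (Bunin et al., 2014a; Usmanova et al., 2022) or upper-bounding models (Marchetti et al., 2017). For nonconvex plants they lead to stationary points. Safe Bayesian optimization aims at the best reachable point, with known regularity bounds and a number of noisy experiments that grows at least as a power of $1/\varepsilon$ (Sui et al., 2015). The global method of Vinod et al. (2020) avoids violations when the constraint is strongly convex.

For concave constraints, it is classical that linearization preserves feasibility (Rosen, 1966; see Bunin et al., 2014b, for RTO). Successive linearization is, however, a local method, and the global theory of these *reverse convex* problems assumes known constraints (Hillestad and Jacobsen, 1980). The closest geometric result is due to de Berg et al. (1995). They bound the number of straight segments needed to travel among *known* convex obstacles, however narrow the passages are.

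This article gives the target and the filtered inputs different constraints. The filtered inputs satisfy the linearized plant constraints, which ensures feasibility. The targets avoid a nonconvex polyhedral set built from past experiments, which ensures global progress. For plants with concave constraints only, exact measurements and fixed problem size, it is shown that:

(i) with a linear or concave cost, $O(\ln^2(1/\varepsilon))$ feasible experiments find the best reachable cost up to an error and a back-off $\varepsilon$;

(ii) no deterministic scheme achieves a better order, unless it violates the constraints $\Omega(\ln(1/\varepsilon))$ times;

(iii) with a convex cost, the case for which KMAy was designed, the optimal deterministic order is $\varepsilon^{-(n-1)/2}$ up to logarithms.

Section 2 states the problem and analyzes the filter. Section 3 presents the scheme and the upper bounds. Section 4 constructs the plants that give the lower bounds, and Section 5 lists what remains open.

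## 2. REAL-TIME OPTIMIZATION WITH CONCAVE CONSTRAINTS

### 2.1 Optimization Problem

The plant problem reads

$$\min_{u\in\mathcal U}\ \Phi_p(u)\quad\text{s.t.}\quad G_{i,p}(u)\le0,\quad i=1,\dots,n_g.\tag{2.1}$$

The inputs are scaled so that $\mathcal U=[-1,1]^n$, with $n\ge2$. The $2n$ input bounds, written with unit slopes, are counted among the $n_g$ constraints. The feasible set is $\mathcal F_p$.

Distances refer to the maximum norm, so $X+\tau\mathcal U$ is the $\tau$-neighborhood of a set $X$. The distance to the empty set is infinite.

**Assumption 1.** (Plant properties). (a) $\Phi_p$ and all $G_{i,p}$ are $\mathcal C^1$ on $\mathcal U$, (b) all $G_{i,p}$ are concave, and (c) the initial point satisfies $G_p(u_0)<0$.

We denote by $L\ge1$ a bound on the 1-norms of the gradients of these functions. It appears in the analysis only.

**Assumption 2.** (Measurements). An experiment at $u\in\mathcal U$ returns the exact values and gradients of $\Phi_p$ and $G_p$ at $u$.

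**Definition 1.** The *reachable set* $\mathcal R(\varepsilon)$ is the connected component of $u_0$ in the open set $\{u\in\mathcal U: G_{i,p}(u)<-\varepsilon\ \forall i\}$. It is empty if $u_0$ is not in that set. An *$\varepsilon$-solution* is a point $u\in\mathcal F_p$ with

$$\Phi_p(u)\le\inf_{\mathcal R(\varepsilon)}\Phi_p+\varepsilon.\tag{2.2}$$

**Remark 1.** The restriction to a component cannot be avoided. Let $x$ be the first input. A scheme that never violates the constraint $x\le0$ cannot distinguish it from a concave constraint that equals $x$ for $x\le0$ and becomes negative again near $x=1$.

### 2.2 A Filter with Linearized Constraints

Given a target $v\in\mathbb R^n$, the input filter is

$$u_{k+1}=u_k+K_k(v-u_k).\tag{2.3}$$

We take for $K_k$ the largest gain $K\in(0,1]$ such that

$$G_{i,p}(u_k)+K\,\nabla G_{i,p}(u_k)^{\mathsf T}(v-u_k)\le0\quad\forall i.\tag{2.4}$$

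In contrast to MAc, the linearization does not restrict $v$.

Fix a tolerance $\tau\in(0,1/4]$. An experiment $u$ with $G_{i,p}(u)\ge-\tau$ is a *contact* with constraint $i$. A *move* repeats (2.3) with a fixed target until the current point is $v$ or a contact. The following count adapts an argument of Radzik (1992) for Newton's method.

**Lemma 1.** A move from a feasible point stays in $\mathcal F_p$, also between experiments. It takes at most $1+n_g(2+\log_2(L/\tau))$ experiments.

**Proof.** The linearized constraints are nonpositive on $[u_k,u_{k+1}]$. This segment therefore lies in $\mathcal U$, and by concavity in $\mathcal F_p$.

Parametrize the move by the distance $t$ traveled. If $K_k<1$, some constraint $i$ is tight in (2.4). Let $f=-G_{i,p}(u_k)>\tau$, and let $s\in(0,L]$ be the derivative of $G_{i,p}$ with respect to $t$ at $u_k$. Then $t_{k+1}-t_k=f/s\le2$, so that

$$\tau^2/2<fs\le2L^2.$$

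Let $f',s'$ be the same quantities at a later iteration where $i$ limits the gain again. Concavity gives $f\ge f'+s'f/s$, that is, $f'/f+s'/s\le1$. Hence $f's'\le fs/4$. Each constraint thus limits the gain at most $2+\log_2(L/\tau)$ times, and a step with $K_k=1$ ends the move. □

## 3. FILTER-BASED EXPLORATION OF THE REACHABLE SET

### 3.1 Choice of the Targets

Let $A_i$ be the set of stored contacts with constraint $i$, and let $Q_i:=\operatorname{conv}A_i+\tau\mathcal U$. By concavity,

$$G_{i,p}(u)\ge-\tau-L\operatorname{dist}(u,\operatorname{conv}A_i)\quad\forall u\in\mathcal U.\tag{3.1}$$

Throughout this section, $\varepsilon:=8L\tau$. By (3.1), $\mathcal R(\varepsilon)$ meets no $Q_i$.

Fix a destination $b\in[-2,2]^n$. A *group* is a tuple $(X_1,\dots,X_s)$ of one of two kinds:

(a) $(\operatorname{conv}A_i)_{i\in S}$, for an index set $S$ with $2\le|S|\le n+1$;

(b) $(Q_i,\{c\})$, for an index $i$ and $c\in\{u_0,b\}$.

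There are at most $n_g^{n+1}$ groups. Their members lie in $[-2,2]^n$ and grow as contacts are stored.

A group is *open* if its members are nonempty and $\bigcap_j(X_j+\tau\mathcal U)=\emptyset$. For nonempty members, this means $\bigcap_{i\in S}Q_i=\emptyset$ in case (a), and $\operatorname{dist}(c,\operatorname{conv}A_i)>3\tau$ in case (b).

A *separator* of a group is a tuple of affine functions with

$$h_1+\dots+h_s\equiv\tau/2,\qquad h_j\le0\ \text{ on }X_j,\tag{3.2}$$

such that the coefficients of $h_1,\dots,h_{s-1}$, including the constant terms, lie in $[-4,4]$. Through these $\nu=(s-1)(n+1)$ coefficients, the separators form a polytope $\mathcal V\subseteq[-4,4]^\nu$.

**Lemma 2.** For an open group, $\mathcal V$ contains a cube of half-width $\eta:=\tau/(4(n+1)^3)$.

**Proof.** Let $\sigma_j$ be the support function of $X_j$. Then

$$\max_j\operatorname{dist}(u,X_j)=\max_{\sum_j\|\lambda_j\|_1\le1}\ \sum_j\big(\lambda_j^{\mathsf T}u-\sigma_j(\lambda_j)\big).$$

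The minimum of the left-hand side over $\mathbb R^n$ exceeds $\tau$. By the minimax theorem, there are $\lambda_j$ with $\sum_j\|\lambda_j\|_1\le1$, $\sum_j\lambda_j=0$ and $z:=-\sum_j\sigma_j(\lambda_j)\in(\tau,2]$. Define

$$h_j(u)=\lambda_j^{\mathsf T}u-\sigma_j(\lambda_j)-(z-\tau/2)/s.$$

These functions sum to $\tau/2$, have coefficients in $[-3,3]$, and satisfy $h_j\le-\tau/(2s)$ on $X_j$. Changing each of the $\nu$ free coefficients by at most $\eta$ changes every $h_j$ on $[-2,2]^n$ by at most $n(2n+1)\eta\le\tau/(2s)$. □

The *central separator* of an open group is the center of gravity of $\mathcal V$. This choice comes from the method of Levin (1965) and its use for learning half-spaces (Maass and Turán, 1994).

If $A_i=\emptyset$, let $P_i:=\emptyset$. Otherwise, let $P_i$ be the set of $u\in\mathcal U$ such that $h(u)\le0$ for every function $h$ attached to $\operatorname{conv}A_i$ or $Q_i$ in the central separator of an open group. The targets will be chosen outside these polytopes.

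The next two lemmas show that this loses no passage and requires few targets. They follow the ideas of the nerve theorem (Borsuk, 1948) and of de Berg et al. (1995).

**Lemma 3.** Let $P_i,Q_i\subset\mathbb R^n$, $i=1,\dots,n_g$, be any compact convex sets, possibly empty, and let $a,b\in\mathbb R^n$. Assume that:

(1) for every nonempty $S$, $\bigcap_{i\in S}P_i\neq\emptyset$ implies $\bigcap_{i\in S}Q_i\neq\emptyset$;

(2) no set $\operatorname{conv}(P_i\cup Q_i)$ contains $a$ or $b$.

If some path from $a$ to $b$ avoids $\bigcup_iQ_i$, then some path from $a$ to $b$ avoids $P:=\bigcup_iP_i$.

**Proof.** By compactness, there is $\rho>0$ such that sets $P_i$ have a common point whenever their $\rho$-neighborhoods do. For each nonempty $S$ with $\bigcap_{i\in S}P_i\ne\emptyset$, pick $q_S\in\bigcap_{i\in S}Q_i$. For $u\in P$, define

$$f(u):=\frac1\rho\int_0^\rho q_{S(u,t)}\,dt,\qquad S(u,t):=\{i:\operatorname{dist}(u,P_i)<t\}.$$

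The sets $S(u,t)$ and $S(u',t)$ agree for all $t$ outside a set of measure at most $n_g\|u-u'\|$, so $f$ is continuous. If $u\in P_i$, then $i\in S(u,t)$ for all $t>0$. Hence $f(P_i)\subseteq Q_i$.

Suppose that $a$ and $b$ lie in different components of $\mathbb R^n\setminus P$. Since $n\ge2$, one of them, say $a$, lies in a bounded component $\Omega$, and $\partial\Omega\subseteq P$. Extend $f$ continuously to $\mathbb R^n$.

By (2), the linear homotopy from the identity to $f$ avoids $a$ and $b$ on $\partial\Omega$. The Brouwer degrees are therefore $\deg(f,\Omega,a)=1$ and $\deg(f,\Omega,b)=0$. But the degree is constant along every path that avoids $f(\partial\Omega)$ (Deimling, 1985, Chapter 1), and $f(\partial\Omega)\subseteq\bigcup_iQ_i$. This is a contradiction. □

**Lemma 4.** Let finitely many polytopes be defined by $H$ affine inequalities $h\le0$ in total. Two points that are connected outside their union are connected there by a polygonal route with at most $(2H+1)^n$ segments.

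**Proof.** For $u$ outside the union, let $W(u)$ be the intersection of those half-spaces $\{h>0\}$ that contain $u$. This set is open and convex, and it misses all the polytopes.

The maximal number $F(H,n)$ of sign patterns of $H$ affine functions on $\mathbb R^n$ satisfies $F(H,n)\le F(H-1,n)+2F(H-1,n-1)$. By induction, there are at most $(2H+1)^n$ distinct sets $W(u)$. Connectedness gives a chain of distinct, successively overlapping sets $W(u)$ between the two points. One segment in each set suffices. □

The basic routine can now be stated. The sets $A_i$ are initially empty and are kept between calls.

---

**Filter-based Exploration, FE($b$)**

Repeat, starting each time from $u_0$:

(1) If $u_0$ or $b$ is within $3\tau$ of some $\operatorname{conv}A_i$, return *near*.

(2) Compute the central separators and the polytopes $P_i$. If no path from $u_0$ to $b$ avoids $\bigcup_iP_i$, return *blocked*.

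(3) Take a polygonal route from $u_0$ to $b$ in $\mathbb R^n\setminus\bigcup_iP_i$ with the fewest segments. Use its vertices as successive targets in (2.3)-(2.4), until $b$ is reached or a contact occurs.

(4) Go back to $u_0$ through the same inputs. If $b$ was reached, return *reached*. Otherwise, add the contact to $A_i$, for one constraint $i$ with which it is a contact.

---

**Lemma 5.** Under Assumptions 1 and 2, a call of FE makes only feasible experiments, and at most

$$N_\tau:=n_g^{\,c_0n^2}\,\ln(1/\tau)\,\ln(L/\tau)\tag{3.3}$$

of them, where $c_0$ is an absolute constant. If it returns *blocked*, every path from $u_0$ to $b$ meets $\bigcup_iQ_i$.

**Proof.** Feasibility follows from Lemma 1.

Every pass except the last stores a contact $p$ in some $A_i$. In at most $n_g$ passes, this set was empty. In any other pass, $p\in\mathcal U\setminus P_i$. Some open group then has a central separator with $h_j(p)>0$, where $X_j$ is $\operatorname{conv}A_i$ or $Q_i$. Charge the pass to this group.

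After the update, $p\in X_j$. All remaining separators thus satisfy $h_j(p)\le0$, an affine inequality that the center of gravity violated. A closed half-space containing the center of gravity of a convex body contains at least the fraction $1/e$ of its volume (Grünbaum, 1960). The volume of $\mathcal V$ is therefore multiplied by at most $1-1/e$.

The set $\mathcal V$ never grows, and its volume is at most $8^\nu$. By Lemma 2, the volume is at least $(2\eta)^\nu$ while the group is open. The number of passes is consequently at most

$$1+n_g+n_g^{n+1}\big(1+3n(n+1)\ln(4/\eta)\big).$$

By Lemma 4, a pass contains at most $(2H+1)^n$ moves, with $H\le2n+(n+1)n_g^{n+1}$. Lemma 1 bounds each move, and going back doubles the count. Since $n_g\ge2n$ and $\tau\le1/4$, this gives (3.3).

For the last claim, we verify the hypotheses of Lemma 3 at Step (2). Suppose that the $P_i$, $i\in S$, have a common point, while the $Q_i$, $i\in S$, do not. Helly's theorem gives an open group of kind (a) within $S$. Its central functions are all nonpositive at the common point, which contradicts (3.2). Hence (1) holds.

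Since Step (1) has been passed, each group $(Q_i,\{c\})$ with $A_i\neq\emptyset$ is open. Its function $h_1$ is nonpositive on $P_i\cup Q_i$, whereas $h_1(c)\ge\tau/2$. Hence (2) holds, and Lemma 3 proves the claim. □

### 3.2 Linear and Concave Costs

For these costs, it suffices to ask for a destination outside the input bounds.

**Theorem 1.** (Concave costs). Let Assumptions 1 and 2 hold, let $\tau\in(0,1/4]$ and $\varepsilon=8L\tau$, and call FE($b$) with $b=(2,0,\dots,0)$. After at most $N_\tau$ experiments, all feasible, the set $A=\bigcup_iA_i$ satisfies

$$\mathcal R(\varepsilon)\subseteq\operatorname{conv}A+\tau\mathcal U.\tag{3.4}$$

If $\Phi_p$ is concave, the experiment with the lowest cost is an $\varepsilon$-solution.

**Proof.** We may assume that $\mathcal R(\varepsilon)\ne\emptyset$. By (3.1), $u_0$ is then never within $3\tau$ of a set $\operatorname{conv}A_i$. The point $b$ is at distance $1>3\tau$ from $\mathcal U$. The call therefore returns *blocked*.

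The compact convex set $C=\operatorname{conv}A+\tau\mathcal U$ contains every $Q_i$ and does not contain $b$. Suppose that $w\in\mathcal R(\varepsilon)\setminus C$. Then $u_0$ is connected to $w$ within $\mathcal R(\varepsilon)$, and $w$ is connected to $b$ outside $C$ because $n\ge2$. The resulting path avoids all $Q_i$, which contradicts Lemma 5. This proves (3.4).

Finally, each $w\in\mathcal R(\varepsilon)$ is within $\tau$ of some $p\in\operatorname{conv}A$. For a concave cost, $\min_A\Phi_p\le\Phi_p(p)\le\Phi_p(w)+L\tau$. □

**Remark 2.** The experiments in Theorem 1 do not depend on the cost. After a change of prices that keeps the cost concave, with the same bound $L$, the same set of experiments still contains an $\varepsilon$-solution.

### 3.3 Convex Costs

For a convex cost, we keep a finite set of candidates and repeatedly halve it. Let $Y_0\subset\mathcal U$ be a grid of at most $(2/\tau)^n$ points, with every point of $\mathcal U$ within $\tau$ of $Y_0$. Define the convex set

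$$\mathcal D:=\{u\in\mathcal U:\ \nabla\Phi_p(b)^{\mathsf T}(u-b)<-3\tau\|\nabla\Phi_p(b)\|_1\ \text{ for all destinations }b\text{ reached so far}\}.$$

The set $Y$ of *candidates* consists of those points of $Y_0\cap\mathcal D$ that are farther than $5\tau$ from every $\operatorname{conv}A_i$ and are connected to $u_0$ outside $\bigcup_iQ_i$. It can only shrink.

By the theorem of Bronshtein (1976), there is a family $\mathcal N$ of compact sets, with $\ln|\mathcal N|\le c_n\tau^{-(n-1)/2}$, such that every nonempty compact convex subset of $\mathcal U$ is within Hausdorff distance $\tau$ of a member of $\mathcal N$. Here $c_n$ depends only on $n$. We include the empty set in $\mathcal N$. A *zone* is a set of the form

$$Z=\{u:\ \operatorname{dist}(u,C_0)\le\tau,\ \ \operatorname{dist}(u,C_i)>4\tau\ \text{ for }i=1,\dots,n_g\},\tag{3.5}$$

with $C_0,\dots,C_{n_g}\in\mathcal N$. A zone is *heavy* if it contains more than half of $Y$. The destinations form a net for the heavy zones, in the sense of Haussler and Welzl (1987).

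---

**FE for Convex Costs**

Repeat the following phase:

(1) Choose a smallest set $B\subseteq Y$ that meets every heavy zone.

(2) Call FE($b$) for each $b\in B$, then update $\mathcal D$ and $Y$.

Stop when $Y=\emptyset$, or when $u_0$ is within $3\tau$ of some $\operatorname{conv}A_i$.

---

**Theorem 2.** (Convex costs). Let Assumptions 1 and 2 hold, let $\Phi_p$ be convex, and let $\tau\in(0,1/4]$ and $\varepsilon=8L\tau$. The above scheme stops after at most

$$C\,\tau^{-(n-1)/2}\ln^2(1/\tau)\ln(L/\tau)$$

experiments, where $C$ depends only on $n$ and $n_g$. All experiments are feasible, and the one with the lowest cost is an $\varepsilon$-solution.

**Proof.** *Size of a phase.* By averaging, some candidate lies in more than half of any nonempty collection of heavy zones. Choosing such candidates successively shows that $|B|\le1+(n_g+1)\log_2|\mathcal N|$.

*Phases with a blocked call.* The blocked destination $b$ was connected to $u_0$ outside the old sets $Q_i$, those at the start of the phase. By Lemma 5, it is not connected to $u_0$ outside the new ones. The new sets contain the old ones, and they contain neither $u_0$ nor $b$.

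Apply Lemma 3 with the new sets in the role of the $P_i$. Its hypothesis (1) must fail. Hence, for some $S$, the new sets have a common point and the old ones do not. By Helly's theorem, we may take $|S|\le n+1$. This happens at most once for each $S$, so there are at most $n_g^{n+1}$ such phases.

*Other phases.* Consider a phase without a blocked call, in which the second stopping condition does not occur. At its end, approximate $\overline{\mathcal D}$ by $C_0\in\mathcal N$ and each $\operatorname{conv}A_i$ by $C_i\in\mathcal N$, with empty sets represented exactly.

The zone (3.5) contains all remaining candidates. Its points are within $2\tau$ of $\overline{\mathcal D}$ and farther than $3\tau$ from every $\operatorname{conv}A_i$. A destination with outcome *reached* is at distance at least $3\tau$ from $\overline{\mathcal D}$. (If its cost gradient vanishes, $\mathcal D$ is empty.) A destination with outcome *near* is within $3\tau$ of some $\operatorname{conv}A_i$. The zone thus misses $B$ and was not heavy, so $|Y|$ has been at least halved.

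Altogether, there are at most $2+n_g^{n+1}+n\log_2(2/\tau)$ phases. Lemma 5 now gives feasibility and the stated count.

*Optimality.* If the second stopping condition occurs, $\mathcal R(\varepsilon)$ is empty by (3.1). Otherwise, let $w\in\mathcal R(\varepsilon)$ and let $y\in Y_0$ be within $\tau$ of $w$. Then $y\in\mathcal R(7L\tau)$. By (3.1), all of this set is farther than $5\tau$ from every $\operatorname{conv}A_i$. Since $Y=\emptyset$, it follows that $y\notin\mathcal D$. For some reached destination $b$, convexity then gives

$$\Phi_p(b)\le\Phi_p(y)+3L\tau\le\Phi_p(w)+4L\tau.\qquad\square$$

Under the usual constraint qualification, the back-off and the choice of $\tau$ can both be removed.

**Corollary 1.** Let Assumptions 1 and 2 hold, together with the linear independence constraint qualification on $\mathcal F_p$. Let $\Phi^\star$ be the global minimum of $\Phi_p$ on the connected component $\mathcal F_0$ of $u_0$ in $\mathcal F_p$. Let $e_k$ be the excess over $\Phi^\star$ of the best cost among the first $k$ experiments.

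(1) If $\Phi_p$ is concave, restarting the scheme of Theorem 1 with $\tau_j=2^{-2^j}$, $j\ge1$, gives $e_k=O(e^{-c\sqrt k})$ for some $c>0$.

(2) If $\Phi_p$ is convex, restarting the scheme of Theorem 2 with $\tau_j=2^{-j-1}$, $j\ge1$, gives $e_k=O\big((\ln^3k/k)^{2/(n-1)}\big)$.

All experiments lie in $\mathcal F_0$. The constants depend on the plant and on $u_0$.

**Proof.** The constraint qualification, a partition of unity and compactness give a continuous vector field $d$ on $\mathcal F_p$ and a number $\kappa>0$ such that $\nabla G_{i,p}(u)^{\mathsf T}d(u)\le-1$ whenever $G_{i,p}(u)\ge-\kappa$.

For small $t>0$ and all $u\in\mathcal F_p$, every constraint linearized at $u$ is then at most $-t$ at $u+t\,d(u)$. By concavity, so is every constraint. Take $t=2\varepsilon$. The image of $\mathcal F_0$ under $u\mapsto u+t\,d(u)$ is connected. It contains $u_0+t\,d(u_0)$, which belongs to $\mathcal R(\varepsilon)$ for small $\varepsilon$. The whole image thus lies in $\mathcal R(\varepsilon)$, and $\inf_{\mathcal R(\varepsilon)}\Phi_p\le\Phi^\star+O(\varepsilon)$.

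The error after run $j$ is therefore $O(\tau_j)$. The first $j$ runs take $O(4^j)$ experiments in case (1) and $O(2^{j(n-1)/2}j^3)$ in case (2), which gives the rates. By Lemma 1, the experiments lie in $\mathcal F_0$. □

## 4. ILLUSTRATIVE EXAMPLES: WORST-CASE PLANTS

In this section, a *deterministic scheme* is any rule that selects the next experiment from the earlier measurements. It may know $\varepsilon$, $L$ and the cost, use any model fixed in advance, and measure derivatives of every order.

Both examples use a smoothed maximum. For $r>0$ and a finite family of smooth convex functions $f_\alpha$, called *pieces*, let

$$M(u):=\mathbb E\max_\alpha\big(f_\alpha(u)-r\xi_\alpha\big),\tag{4.1}$$

where the $\xi_\alpha$ are independent, with a fixed $\mathcal C^\infty$ density supported in $[0,1]$. The function $M$ is convex and $\mathcal C^\infty$. It inherits any common Lipschitz bound of the pieces, and

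$$\max_\alpha f_\alpha-r\le M\le\max_\alpha f_\alpha.$$

A piece is *visible* at $u$ if its value there is at least $\max_\alpha f_\alpha(u)-r$. Deleting pieces that are invisible at $u$ changes neither $M$ near $u$ nor the pieces visible at $u$. The uncertain constraints below have the form $-M\le0$.

### 4.1 A Hidden Passage

**Theorem 3.** (Experiments versus violations). Let $m\ge1$ be an integer and $0<\varepsilon\le2^{-16(m+1)}$. For every deterministic scheme, there is a plant satisfying Assumption 1, with $n=2$, $L=2$, a linear cost and two $\mathcal C^\infty$ constraints besides the bounds, on which

$$N+mV\ge m^2/2.\tag{4.2}$$

Here, $N$ is the number of experiments before the first $\varepsilon$-solution, and $V$ is the number of infeasible ones among them.

In particular, $V\le m/4$ forces $N\ge m^2/4$. Adding idle inputs and inactive constraints shows that the order $\ln^2(1/\varepsilon)$ of Theorem 1 is optimal for all fixed $n\ge2$, $n_g\ge2n+2$ and $L\ge2$.

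The plant has a narrow passage whose position is given by $m$ binary choices. Each choice can be read only beneath a shell of $3m$ layers. The proof uses a resisting oracle (Nemirovski and Yudin, 1983).

**Proof.** Write $u=(x,y)$, and take $\Phi_p=-y$ and $u_0=(0,-1/2)$. Set

$$a_j=\frac{8^{-j}}2,\quad\gamma=\frac{a_m}{2m},\quad\omega=\frac{\gamma^2}{64m},\quad\beta_j=\frac{4^{-j}8^{-m}\omega}4,\quad r=\frac{\beta_ma_m}4.$$

Then $r=2^{-14m-15}m^{-3}\ge\varepsilon$ and $8^mr\le\omega/4$.

*Step 1: shell pieces.* For $\theta\in\gamma\mathbb Z\cap[-1,1]$, let

$$T_\theta(u)=\frac{2\theta x-\theta^2}4-y=\frac{x^2}4-y-\frac{(x-\theta)^2}4,\qquad T=\max_\theta T_\theta.$$

The maximum is attained at a grid point $\theta(x)$ within $\gamma/2$ of $x$. Hence

$$T(u)-T_\theta(u)\le\gamma^2/8\ \Longrightarrow\ |x-\theta|\le\gamma.\tag{4.3}$$

The *depth* of $u$ is $\delta(u)=-T(u)/\omega$. The *shell pieces* are

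$$s_{\theta,l}=2^{-l}(T_\theta+l\omega),\qquad l=0,\dots,3m.$$

*Step 2: gate pieces.* For words $w$ over $\{+,-\}$, define $x_\emptyset=0$ and $x_{w\pm}=x_w\pm a_{|w|}/2$. Every extension $w'$ of $w$ satisfies $|x_{w'}-x_w|\le4a_{|w|}/7$. The *window* of $w$ is $W_w=[x_w-3a_{|w|},\,x_w+3a_{|w|}]$. The windows $W_{w+}$ and $W_{w-}$ are disjoint subsets of $W_w$.

Fix a word $\bar w$ of length $m$ and a sign $\sigma$. The *gate piece* of level $j<m$ is

$$\beta_j\big(\sigma(x-x_w)-a_j\big),$$

where $w$ is the prefix of $\bar w$ of length $j$. The gate piece of level $m$ is $\beta_m(\sigma(x-x_{\bar w})+a_m)$. All gate pieces are at most $2\beta_0$ on $\mathcal U$.

Let $M_\sigma$ be the smoothed maximum of the gate pieces of sign $\sigma$, the constant $-r$, and a set $\Sigma$ of shell pieces that includes all $s_{\theta,0}$. The two plant constraints are $-M_\pm\le0$.

On the line $y=-1/2$ we have $M_\pm\ge1/4$. On the line $x=x_{\bar w}$ we have $M_\pm\ge3r$. Thus $(x_{\bar w},3/4)\in\mathcal R(\varepsilon)$, and every $\varepsilon$-solution has $y\ge1/2$.

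*Step 3: what an experiment reveals.* The following facts hold for either constraint.

**(F1)** If $\delta(u)>0$ and $s_{\theta,l}(u)\ge0$, then $l\ge\delta(u)$ and $|x-\theta|\le\gamma$.

Indeed, $-l\omega\le T_\theta\le T<0$, and (4.3) applies.

**(F2)** If $s_{\theta,l}$ with $l\ge1$ is visible at $u$, then $|x-\theta|\le\gamma$.

Comparison with the constant piece gives $s_{\theta,l}\ge-2r$, so $T_\theta\ge-(l+1)\omega$. If $T>0$, comparison with $s_{\theta(x),0}$ gives $T-r\le(T+l\omega)/2$. In all cases $T\le(l+1)\omega$. Hence $T-T_\theta\le2(3m+1)\omega\le\gamma^2/8$.

**(F3)** Suppose that $\Sigma$ contains all pieces $s_{\theta(x),l}$. If some $s_{\theta,l}$ with $l\ge1$ is visible at $u$, then $\delta(u)\ge l-3$. If a gate piece is visible at $u$, then $\delta(u)\ge3m-1$.

These two claims follow, respectively, from

$$2^{-l}(T+l\omega)\ge2^{1-l}\big(T+(l-1)\omega\big)-r\qquad\text{and}\qquad2\beta_0\ge8^{-m}(T+3m\omega)-r.$$

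**(F4)** Let $w$ be the prefix of $\bar w$ of length $j<m$. If $|x-x_w|\ge2a_j$, no gate piece of level above $j$ is visible at $u$.

Such a piece equals $\beta_i(\sigma(x-x_w)-z)$ with $i>j$ and $|z|\le a_j$. If $\sigma(x-x_w)\le-2a_j$, its value is at most $-4r$, and the constant piece hides it. Otherwise, $t:=\sigma(x-x_w)-a_j\ge a_j$. Its value is then at most $3\beta_{j+1}t$, whereas the piece of level $j$ equals $4\beta_{j+1}t$. The difference is at least $4r$.

*Step 4: the oracle.* Start with all shell pieces in $\Sigma$ and with the empty word $w$. Call an experiment $u$ a *jump* if $\delta(u)>0$ and every shell piece that was visible at an earlier experiment, for either constraint, is negative at $u$. Call a window *crowded* if it contains the abscissa of a jump, or the abscissae of at least $m$ experiments.

The oracle treats each new experiment as follows.

(a) If it is a jump, delete from $\Sigma$ all shell pieces that are nonnegative there. None of them was visible before, so the earlier answers remain valid. By (F1), they have $l\ge1$ and $|\theta-x|\le\gamma$.

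(b) If $W_w$ has become crowded, append one letter to $w$. After a jump, choose a new window that misses the jump. Otherwise, $W_w$ contains exactly $m$ experiments, and we choose a new window that contains at most $m/2$. In both cases, the new window is not crowded.

(c) If $|w|=m$, or if $m^2$ experiments have been made, stop. Otherwise, answer using $\Sigma$ and any word $\bar w$ that extends $w$.

We claim that neither the answer in (c) nor the set of visible pieces depends on $\bar w$. It suffices to show that no gate piece of level above $j=|w|$ is visible.

Suppose that one is visible at $u=(x,y)$. By (F4), $|x-x_w|<2a_j$, so the interval $I=[x-2m\gamma,\,x+2m\gamma]$ lies in $W_w$. It therefore contains no jump. Consequently, no piece with $|\theta-x|\le(2m-1)\gamma$ has been deleted. Fact (F3) thus applies to every experiment so far whose abscissa is within $2(m-1)\gamma$ of $x$. In particular, $\delta(u)\ge3m-1$.

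Since $u$ is not a jump, some shell piece that is nonnegative at $u$ was visible at an earlier experiment $u'$. By (F1) and (F2), the two abscissae differ by at most $2\gamma$. For $m\ge2$, (F1) and (F3) then give $\delta(u')\ge\delta(u)-3$. This argument can be applied $m-1$ times in succession, since the depth stays positive and the abscissa stays within $2(m-1)\gamma$ of $x$. It yields $m$ distinct experiments in $I$, counting $u$. Then $W_w$ is crowded, a contradiction that proves the claim.

*Step 5: counting.* When the oracle stops, fix the plant given by the current $\Sigma$ and any $\bar w$ that extends $w$. This plant agrees with all answers given.

No jump lies in $W_{\bar w}$. At each jump, we can thus choose $\sigma$ with $\sigma(x-x_{\bar w})<-3a_m$. All gate pieces of this sign are negative there, as are the constant piece and all remaining shell pieces. Every jump is therefore infeasible.

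At a point with $y\ge1/2$, all shell pieces are negative, so an experiment there is a jump. No experiment made so far is thus an $\varepsilon$-solution.

If $m^2$ experiments were made, (4.2) holds. Otherwise, $m$ letters were appended, at most $V$ of them because of a jump. For at least $m-2V$ letters, neither the letter itself nor its predecessor was caused by a jump. Each of these required at least $m/2$ new experiments. Hence $N\ge(m-2V)m/2$. □

**Remark 3.** On these plants, the second logarithm is the price of feasibility. At the point $(x_w,3/4)$, the constraint $-M_+\le0$ holds exactly when the letter of $\bar w$ after the prefix $w$ is $-$. A scheme that accepts $m$ violations therefore locates the passage with $m$ experiments. Accurate predictions do not replace these violations, since all the constraints $-M_\pm$ are within $\omega\le2^{-6m}$ of the single model $-\max(T,0)$.

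### 4.2 A Hidden Dent

The second example has a known, strictly convex cost and a single uncertain constraint.

**Theorem 4.** For each $n\ge2$, there is $c>0$ with the following property. For all sufficiently small $\varepsilon$ and every deterministic scheme, feasible or not, there is a plant on which at least $c\,\varepsilon^{-(n-1)/2}$ experiments precede the first $\varepsilon$-solution. The plant satisfies Assumption 1, with $\Phi_p=\|u\|_2^2$, $L=2n$ and one $\mathcal C^\infty$ constraint besides the bounds.

**Proof.** Take $r=\varepsilon$ and $\|u_0\|_2=3/4$. The nominal plant has the pieces $\|u\|_2^2-1/4$ and $-\varepsilon$. Its feasible points cost at least $1/4$.

For a Euclidean unit vector $e$, plant $e$ has the additional piece $z/2+6\varepsilon$, where $z=e^{\mathsf T}u-1/2$. Where this piece is visible, $z\ge-16\varepsilon$ and $\|u\|_2^2-1/4\le z/2+7\varepsilon$. Hence

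$$\|u-e/2\|_2^2=\|u\|_2^2-1/4-z\le15\varepsilon.\tag{4.4}$$

Outside the ball (4.4), plant $e$ coincides with the nominal plant.

For plant $e$, we have $M\ge2\varepsilon$ on the sphere of radius $3/4$ and on the segment from $3e/4$ to $(1/2-6\varepsilon)e$. The latter point thus belongs to $\mathcal R(\varepsilon)$. Every $\varepsilon$-solution consequently costs at most $(1/2-6\varepsilon)^2+\varepsilon<1/4$, and so lies in the ball (4.4).

For a suitable $c>0$, more than $\lceil c\,\varepsilon^{-(n-1)/2}\rceil$ of these balls can be chosen pairwise disjoint. Run the scheme on the nominal plant for $\lceil c\,\varepsilon^{-(n-1)/2}\rceil$ experiments. Some ball remains unvisited. On the corresponding plant, the scheme makes the same experiments, and none of them is an $\varepsilon$-solution. □

## 5. CONCLUSIONS

When all plant constraints are concave and measurements are exact, the best reachable operating point can be approached with feasible experiments only, for concave and for convex costs. No adequate model or Lipschitz constant is required. The linearized constraints restrict only the filtered inputs, and a move then takes logarithmically many experiments however closely it passes the constraints.

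For a fixed problem size with at least two uncertain constraints, the optimal deterministic number of feasible experiments is of order $\ln^2(1/\varepsilon)$ for linear and concave costs. For convex costs, it is of order $\varepsilon^{-(n-1)/2}$ up to logarithms.

These results count experiments and do not yet give a practical implementation. The computations between experiments are heavy, the cost need not decrease monotonically, and the factor $n_g^{O(n^2)}$ is not claimed to be optimal. Some exponential growth in $n$ is unavoidable, since a concave cost can hide its minimum at any of the $2^n$ corners of $\mathcal U$. The sharp dependence on problem size, the logarithmic factors for convex costs, measurement noise, and plants with both convex and concave uncertain constraints are not settled here.
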